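# Sharp Limits on Dictionary Size for Debiased Estimation of Continuous Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariate terms can be adjusted for, without sparsity, while a point on the dose-response function is still estimated at rate $n^{-2/5}$. We assume bounded outcomes, overlap, and a regression with two bounded derivatives in the treatment. The dictionary has $p\le n$ terms, is well conditioned, spans the nuisance functions, and either satisfies norm and fourth-moment bounds or consists of stratum indicators. When the generalized propensity score also has two bounded derivatives in the treatment, as in Klosin (2021), the rate is attainable over this class if and only if $p=O(n/(\log n)^{3/2})$. When $p$ is of smaller order, a new estimator has the same first-order expansion as Klosin's, although only about $n^{4/5}$ observations fall in the kernel window. The limit is of order $n^{(8+s)/10}$ if the propensity score has smoothness $s<2$, and of order $n/\log n$ if $s>2$. The lower bounds use $p$ equally likely strata.

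## 1 Introduction

Studies of continuous treatments, such as hours of training or distance to a public office, often adjust for long lists of controls. Location effects and interactions quickly produce thousands of terms, and there may be no reason to think that only a few matter. This paper asks how long the list can be before the average dose-response function becomes harder to estimate than a regression on one variable.

Our starting point is Klosin (2021). Following Chernozhukov, Newey and Singh (2022), she fits the multiplicative inverse of the generalized propensity score (MIGPS) directly, as a linear combination of $p$ dictionary terms. Her estimator is asymptotically normal at rate $(nh)^{-1/2}=n^{-2/5}$, where $h=n^{-1/5}$ is the bandwidth. It needs a sparse or $\ell_1$-bounded approximation to the MIGPS. Like the estimators of Kennedy et al. (2017) and Colangelo and Lee (2020), it also needs the product of two nuisance errors to be $o((nh)^{-1/2})$. If all $p$ terms matter and each error has order $\sqrt{p/(nh)}$, this means $p=o(n^{2/5})$.

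Higher-order corrections go further. The closest work is Bonvini and Kennedy (2022), who adapt the higher-order influence functions of Robins et al. (2008, 2017) to dose-response estimation. Their corrections are localized at one bandwidth. With $p$ terms, the second-order correction has a variance bound of order $p/(nh)^2$, which is comparable to the leading variance only when $p=O(nh)$. This looks like a natural limit, since $nh=n^{4/5}$ is the number of people whose treatment is near the level of interest.

We show that the true limit is larger, and we find its exact order. It depends on the smoothness $s$ of the propensity score as a function of the treatment.

| Smoothness of the propensity score | Largest order of $p$ that permits the rate $n^{-2/5}$ |
|---|---|
| $0<s<2$ | $n^{(8+s)/10}$ |
| $s=2$, as in Klosin's analysis | $n/(\log n)^{3/2}$ |
| $s>2$ | $n/\log n$ |

The upper bounds hold under the overlap, smoothness, dictionary and specification assumptions of Section 3. The lower bounds apply to every estimator and use a dictionary of equally likely strata. For $s=2$ and $p=o(n/(\log n)^{3/2})$, we recover Klosin's first-order expansion, so the extra terms cost no asymptotic variance. The lower bound also shows that, under her approximation assumptions, the exponents she requires of the regression estimator cannot be lowered.

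Our estimator combines ideas from several literatures. Estimating a polynomial approximation to an inverse Gram matrix by U-statistics appears in Robins et al. (2008) and Kong and Valiant (2018). For binary treatments, higher-order estimators allow $p$ within logarithmic factors of the sample size (Liu et al., 2017). See Liu et al. (2026) and Chang and Kuchibhotla (2026) for recent work on such statistics. We give each factor of the polynomial its own treatment bandwidth, and discard products in which the bandwidths are jointly too small. This is the sparse-grid principle of Smolyak (1963). Robins et al. (2017) use a related truncation over covariate resolutions. Our estimator for $s<2$ borrows the recursive allocation of accuracy used in multilevel Picard methods (E et al., 2019).

The lower bounds start from the correlated random signs of Robins et al. (2009). The exponent $3/2$ comes from a new construction, which spreads the confounding over order $\log n$ pairs of treatment scales. For $s>2$ we use moment matching, as Zeng et al. (2024) do for a binary treatment with many strata. Bradic et al. (2019) give lower bounds for regular parameters under approximate sparsity. Cai and Yuan (2011) estimate a mean of many sparsely observed curves under a common design or a common design density. In our problem each stratum has its own unknown design density, which is the source of the confounding.

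Section 2 gives notation and Section 3 the assumptions. Section 4 constructs the estimator, and Section 5 establishes its normality. Section 6 gives the lower bounds and the sharp limits. Section 7 concludes. Proofs are in the appendices.

## 2 Setup

### 2.1 Notation

We observe $n$ independent copies of $W=(X,T,Y)$, with covariates $X$, a real treatment $T$ and an outcome $Y$. Let $f(u|x)$ be the conditional density of $T$, and write
$$\gamma_0(u,x)=E[Y\mid T=u,X=x],\qquad \alpha_0(u,x)=1/f(u|x).$$
The dictionary $b=b(X)$ is a known vector of $p\le n$ functions. Throughout,
$$m=n/p,\qquad \ell=\log n,\qquad K_h(u)=K(u/h)/h .$$

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L_2$ norm of a function. For a random vector $V$, let
$$\operatorname{sd}(V)=\sup_{|a|=1}\operatorname{Var}(a'V)^{1/2}.$$
This is a seminorm. The $C^s$ norm is the usual Hölder norm. For integer $s$ it bounds the derivatives of order below $s$ and the Lipschitz constant of the last of them. Constants $c,C$ may change from line to line and do not depend on $n$, $p$ or the distribution. All bounds are for sufficiently large $n$.

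### 2.2 Parameter of Interest

We place the treatment level of interest at zero, and let $\mathcal T=[-1/2,1/2]$. The parameter is
$$\beta=E[\gamma_0(0,X)].$$

**Example.** Let $X$ label one of $p$ equally likely locations. Each location has its own treatment density and response curve, and $\beta$ is the average of the $p$ curves at zero. If $p\asymp n/\ell^2$, a location contains about $\ell^2$ people. The chance that any of them has $|T|\le n^{-1/5}$ tends to zero, so almost no location is represented in the kernel window. Theorem 5.3 shows that $\beta$ can still be estimated as accurately, to first order, as by Klosin's estimator with both nuisance functions known.

## 3 Identification

**Assumption 1** (Identification). The potential outcomes satisfy $Y=Y(T)$ and $Y(u)\perp T\mid X$.

Together with overlap, this gives $\beta$ its usual interpretation as $E[Y(0)]$. Our results concern the observed-data parameter $\beta$ and do not otherwise use Assumption 1. Now fix $L\ge2$ and $s>0$.

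**Assumption 2** (Overlap and smoothness). We have $|Y|\le1$ and $f\le L$ everywhere, and $f\ge1/L$ on $\mathcal T$. For every $x$, the $C^2(\mathcal T)$ norm of $\gamma_0(\cdot,x)$ and the $C^s(\mathcal T)$ norm of $f(\cdot|x)$ are at most $L$.

No smoothness in the covariates is assumed.

**Assumption 3** (Dictionary). We have $|b(X)|^2\le Lp$, and the eigenvalues of $\Sigma=E[bb']$ lie in $[1/L,L]$. In addition, one of the following holds:

(a) $E[(a'b)^4]\le L|a|^4$ for all $a\in\mathbb R^p$;

(b) $b_j(X)=\sqrt p\,1\{X\in\mathcal X_j\}$ for a partition $\mathcal X_1,\dots,\mathcal X_p$ of the covariate space.

Case (a) covers, for example, an intercept together with independent, bounded, standardized covariates. Case (b) covers strata of comparable probabilities. The distribution of $X$ is unknown in both cases.

**Assumption 4** (Specification). For every $u\in\mathcal T$, both $\alpha_0(u,\cdot)$ and $\gamma_0(u,\cdot)$ lie in the span of $b$.

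All $p$ coefficients may be nonzero. The lower bounds hold under the whole of Assumption 4, while the upper bounds need only part of it. For $s\ge2$, it is enough that one of $\alpha_0(0,\cdot)$ and $\gamma_0(0,\cdot)$ lies in the span. For $s<2$, we use only the condition on $\gamma_0$.

## 4 Learning Problem

### 4.1 Debiased Moment

Define
$$M=E[b],\qquad Q(u)=E[f(u|X)bb'],\qquad \mu(u)=E[f(u|X)\gamma_0(u,X)b],$$
and let $\rho=Q(0)^{-1}M$ and $\theta=Q(0)^{-1}\mu(0)$. The vector $\rho$ solves the unpenalized population version of Klosin's Lasso problem for the MIGPS. The corresponding debiasing term is
$$\varphi_h(W)=K_h(T)\,b'\rho\,(Y-b'\theta).$$

**Lemma 4.1** (Representation). *Under Assumptions 2 and 3,*
$$\beta-M'\theta=E\big[f(0|X)\{\alpha_0(0,X)-b'\rho\}\{\gamma_0(0,X)-b'\theta\}\big].$$
*If $\alpha_0(0,\cdot)$ lies in the span of $b$, it equals $b'\rho$. If $\gamma_0(0,\cdot)$ does, it equals $b'\theta$. In either case $\beta=M'\theta$.*

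When $p$ is much larger than $nh$, the Gram matrix of the observations in the kernel window is singular. We therefore work with the series
$$\theta=\sum_{k\ge0}\{I-\eta Q(0)\}^k\,\eta\mu(0),\qquad \eta=L^{-2}.$$

We expand each factor as an estimate at a wide bandwidth plus corrections at successively smaller bandwidths. A product of two corrections, at bandwidths $g$ and $g'$, has size about $(gg')^2$. It can be estimated with variance about $p/(n^2gg')$. Keeping the product with $g=g'=h$ is what forces $p=O(nh)$. But that product has size $h^4$, so it can be dropped.

### 4.2 Estimation

This subsection treats $s\ge2$. The estimator for $s<2$ is in Appendix B.

Let $K$ be bounded and even, with $\int K=1$ and $\int(1+u^2)|K|<\infty$. The Gaussian and Epanechnikov kernels qualify. Let $\kappa$ be bounded, even and zero outside $\{1/2<|u|\le1\}$, with $\int\kappa=1$ and $\int u^2\kappa=0$.

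Choose a wide bandwidth $h_0=2^Jh$, with $J\ge 1$ an integer, and put $h_j=2^{-j}h_0$. Define
$$K^{(j)}=\kappa_{h_j}\ \ (0\le j<J),\qquad K^{(J)}=K_h,\qquad D_0=K^{(0)},\qquad D_j=K^{(j)}-K^{(j-1)}.$$
Then $\sum_{j=0}^JD_j=K_h$. The $\kappa_{h_j}$ have disjoint supports, so at most three of the $D_j$ are nonzero at any point. Set
$$A_j(W)=1\{j=0\}I-\eta D_j(T)bb',\qquad y_j(W)=\eta D_j(T)bY .$$

A *word* is a finite nonempty sequence $\mathbf j=(j_1,\dots,j_k)$ with entries in $\{0,\dots,J\}$. We *retain* it if
$$k\le\bar k:=\lceil6L^4\ell\rceil\qquad\text{and}\qquad \tau(j_1+\dots+j_{k-1})+j_k\le J. \tag{1}$$
We take $\tau=1$, except when we exploit smoothness $s>2$.

**Stage 1.** Set aside $n_0=\lceil n/\sqrt\ell\rceil$ observations. Among the other $n_1=n-n_0$, let $U_{\mathbf j}$ be the average of
$$A_{j_1}(W_{i_1})\cdots A_{j_{k-1}}(W_{i_{k-1}})\,y_{j_k}(W_{i_k})$$
over all ordered $k$-tuples of distinct indices. Let $\hat\theta$ be the sum of $U_{\mathbf j}$ over the retained words.

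**Stage 2.** Let $\hat M$ be the mean of $b(X)$ over the observations set aside, and report
$$\hat\beta=\hat M'\hat\theta .$$

The result is a weighted sum of the outcomes. Its weights are obtained without inverting an estimated density or matrix.

## 5 Asymptotic Normality

### 5.1 Stage 1

Write $Q_h=\int K_hQ$, $\mu_h=\int K_h\mu$ and $\theta_h=Q_h^{-1}\mu_h$. In the next two lemmas, Assumptions 2 and 3 hold with $s\ge2$, and $1/n\le h<h_0\le\bar h$ for a sufficiently small constant $\bar h$.

**Lemma 5.1** (Bias). *If $\tau=1$, then*
$$|E\hat\theta-\theta_h|\le Ch^2\,(h_0^2\ell)\,e^{Ch_0^2\ell}+Cn^{-2}.$$
*If $s>2$, $K=\kappa$ and $\tau\in(1,\min(s,3)/2)$ is fixed, then $|E\hat\theta-\theta_h|\le C(h/h_0)^2+Cn^{-2}$.*

**Lemma 5.2** (Variance). *For $\tau\ge1$, the Hoeffding decomposition $\hat\theta-E\hat\theta=\sum_{r=1}^{\bar k}\hat\theta^{(r)}$ has uncorrelated terms, with*
$$\operatorname{sd}(\hat\theta^{(r)})^2\le\frac C{nh}\Big(\frac{C\ell}{mh_0}\Big)^{r-1}.$$

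These lemmas pull $h_0$ in opposite directions. At $s=2$, the bias bound asks for $h_0\lesssim\ell^{-1/2}$ and the variance bound asks for $h_0\gtrsim\ell/m$. Both can be met when $m\gtrsim\ell^{3/2}$.

### 5.2 Stage 2

**Theorem 5.3** (Asymptotic linearity). *Let Assumptions 2 and 3 hold with $s\ge2$, and let at least one of $\alpha_0(0,\cdot)$ and $\gamma_0(0,\cdot)$ lie in the span of $b$. Suppose*
$$p=o\big(n/(\log n)^{3/2}\big),\qquad nh\to\infty,\qquad nh^5=O(1).$$
*Take $\tau=1$ and $h_0\asymp\min(m,\ell^2)^{-1/3}$. Then, uniformly over these distributions,*
$$nh\;E\Big[\Big\{\hat\beta-\beta-\frac1n\sum_{i=1}^n\varphi_h(W_i)\Big\}^2\Big]\to0 .$$

**Corollary 5.4** (Asymptotic normality). *Suppose in addition that both functions lie in the span, and that $\operatorname{Var}(Y|T,X)\ge1/L$. Let $B_n=h^{-2}E\varphi_h$ and $V_n=h\operatorname{Var}(\varphi_h)$. Then $B_n=O(1)$, $V_n\asymp1$, and*
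$$\sqrt{nh/V_n}\,\big(\hat\beta-\beta-h^2B_n\big)\xrightarrow{d}N(0,1).$$

In the corollary, $\varphi_h=K_h(T)\{Y-\gamma_0(0,X)\}/f(0|X)$. This is the leading term in Klosin's expansion, so the asymptotic bias and variance are those of her estimator with known nuisance functions.

If $nh^5\to0$, the corollary also gives confidence intervals. Compute $\hat\beta$ on a fixed number (at least two) of equal, disjoint subsamples and use the Student interval, as in Ibragimov and Müller (2010). Appendix C gives a randomized version of $\hat\beta$ that has the same expansion and runs in polynomial time.

## 6 Lower Bounds

The logarithmic factor in Theorem 5.3 is a feature of the problem. To state this, define the minimax risk
$$R_n(p,s)=\sup_b\ \inf_{\tilde\beta}\ \sup_P\ \big\{E_P(\tilde\beta-\beta)^2\big\}^{1/2}.$$
Here $b$ ranges over dictionaries with $p$ terms, $\tilde\beta$ over all estimators, and $P$ over distributions satisfying Assumptions 2–4 with that dictionary.

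**Theorem 6.1** (Lower bounds). *We always have $R_n(p,s)\ge cn^{-2/5}$. In addition:*

1. *If $s=2$ and $n/\ell^{3/2}\le p\le n$, then*
$$R_n(p,2)\ge c\,n^{-2/5}\Big(\frac{p\,(\log n)^{3/2}}n\Big)^{2/5}.$$
2. *If $s<2$ and $n^{(8+s)/10}\le p\le n$, then $R_n(p,s)\ge c\,(p/n^2)^{4/(12-s)}$.*
3. *For every $s$ there is a constant $C$ such that $R_n(p,s)\ge cn^{-1/5}$ when $Cn/\ell\le p\le n$.*

*All these bounds hold for the dictionary of stratum indicators, even if the strata are known to be equally likely.*

The idea behind part 1 is as follows. In each stratum we perturb the propensity score at scale $2^{-j}$ and the regression at scale $2^{-(J-j)}$, using a common random sign. This creates confounding of size $4^{-J}$, whatever the value of $j$. We do so for order $\log n$ values of $j$, with independent signs. The resulting biases add. The traces they leave in the data are nearly orthogonal, and so add only in squares.

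**Theorem 6.2** (Sharp limits). *Fix $s$ and let $p=p_n\le n$.*

1. *For $s=2$, $R_n(p,2)=O(n^{-2/5})$ if and only if $p=O(n/(\log n)^{3/2})$.*
2. *For $s<2$, $R_n(p,s)=O(n^{-2/5})$ if and only if $p=O(n^{(8+s)/10})$. On the larger range $p\le n^{1-(2-s)^2/20}$,*
$$R_n(p,s)\asymp n^{-2/5}+(p/n^2)^{4/(12-s)}.$$
3. *For $s>2$, there are constants $0<c<C$ such that $R_n(p,s)=O(n^{-2/5})$ if $p\le cn/\log n$, and $n^{2/5}R_n(p,s)\to\infty$ if $p\ge Cn/\log n$.*

The limit $nh=n^{4/5}$ suggested by the kernel window is thus approached only as the smoothness of the propensity score tends to zero.

The same construction bears on Klosin's own rate conditions. Take $h=n^{-1/5}$ and $\epsilon_n=\sqrt{\log p/(nh)}+h^2$. She assumes uniformly bounded dictionary terms and one of two regimes.

- *Dense regime.* The MIGPS has an $\ell_1$-bounded approximation with squared error $O(\epsilon_n)$. Put $d^*=1/5$.
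- *Sparse regime.* It has $k$-term approximations with error $O(k^{-\xi})$ for $k\le C\epsilon_n^{-2/(1+2\xi)}$, and $Q(0)$ satisfies eigenvalue conditions. Put $d^*=2/(5+10\xi)$.

She then requires an estimator of $\gamma_0$ with error $O_p(n^{-d_\gamma})$ for some $d_\gamma>d^*$.

**Corollary 6.3** (The regression exponents are sharp). *Fix either regime and any $d_\gamma<d^*$. There are families of distributions, with $p\asymp n/\log n$, that satisfy Assumptions 2 and 4 with $s=2$ and Klosin's dictionary and MIGPS conditions for that regime, such that:*

- *the estimator $\hat\gamma=0$ has error $O(n^{-d_\gamma})$ throughout the family;*
- *no estimator of $\beta$ has error $O_p(n^{-2/5})$ uniformly over the family.*

## 7 Conclusion

Under our assumptions, a continuous treatment effect can be adjusted for far more terms than there are observations near the treatment level. With two derivatives in the treatment for both nuisance functions, the limit is exactly of order $n/(\log n)^{3/2}$.

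Several questions remain. Our lower bounds use strata, and particular dictionaries may permit more terms. Above the limits, we have matched the minimax rate only on the range in Theorem 6.2(2). Our tuning uses $s$ and $L$, and we have not studied finite-sample performance.

## Appendix A: Stage 1

### A.1 Basic bounds

Let $\|v\|_*=|v|$ in case (a) of Assumption 3, and $\|v\|_*=\sqrt p\max_j|v_j|$ in case (b). In both cases $|v|\le\|v\|_*$.

In case (b), every matrix $E[z(X)bb']$ is diagonal. So in both cases the spectral norm of such a matrix is also its operator norm for $\|\cdot\|_*$. The same holds for sums, products and inverses of these matrices and $I$.

For bounded $z$, Assumption 3 gives
$$\|E[z(X)b]\|_*+\|E[z(X)bb']\|\le C\sup|z|. \tag{2}$$
For a random vector $V$ independent of $X$, it gives
$$E[(a'b)^2(V'b)^2]\le C|a|^2\{\|EV\|_*^2+p\operatorname{sd}(V)^2\}. \tag{3}$$
To see (3), note that $E[(V'b)^2|X]\le(b'EV)^2+Lp\operatorname{sd}(V)^2$. For the first term, use Cauchy–Schwarz in case (a) and $|b'v|\le\|v\|_*$ in case (b).

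If $V$ is independent of $\hat M$, conditioning on $V$ gives
$$E[\{(\hat M-M)'V\}^2]\le L\{|EV|^2+p\operatorname{sd}(V)^2\}/n_0. \tag{4}$$
In all our upper bounds $p=O(n/\ell)$, so $p/n_0\to0$.

For $u\in\mathcal T$, the eigenvalues of $Q(u)$ lie in $[L^{-2},L^2]$. Hence $\|I-\eta Q(u)\|\le1-L^{-4}$. Put $\zeta=1-L^{-4}/2$. Then $\zeta^{\bar k}\le n^{-3}$, and
$$\sum_{k>\bar k}k\zeta^{k-2}\le Cn^{-2}. \tag{5}$$

Now suppose $s\ge2$. By (2), $Q(u)$ and $\mu(u)$ differ from their first-order Taylor polynomials at zero by at most $Cu^2$, in $\|\cdot\|$ and $\|\cdot\|_*$ respectively. This holds for all real $u$, because both are bounded. The kernels are even, so the means $\bar A_j=EA_j$ and $\bar y_j=Ey_j$ satisfy
$$\|\bar A_j\|+\|\bar y_j\|_*\le Ch_j^2\quad(j\ge1),\qquad \sum_{j\ge0}\|\bar A_j\|\le\zeta,\qquad \sum_{j\ge0}\|\bar y_j\|_*\le C, \tag{6}$$
provided $\bar h$ is small. In the same way, with $\rho_h=Q_h^{-1}M$,
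$$\|\mu_h-Q_h\theta\|_*+\|\theta_h-\theta\|_*+|\rho_h-\rho|\le Ch^2. \tag{7}$$

### A.2 Proof of Lemma 4.1

Abbreviate the functions at treatment level zero by $f,\alpha_0,\gamma_0$. Then $E[f\alpha_0\gamma_0]=\beta$. Each of $E[f\alpha_0\,b'\theta]$, $E[f\gamma_0\,b'\rho]$ and $E[f\,b'\rho\,b'\theta]$ equals $M'Q(0)^{-1}\mu(0)=M'\theta$. Expanding the product proves the identity.

If $\alpha_0=b'v$, then $Q(0)v=M$, so $v=\rho$. If $\gamma_0=b'v$, then $Q(0)v=\mu(0)$, so $v=\theta$. ∎

### A.3 Proof of Lemma 5.1

The mean associated with a word is $\bar A_{j_1}\cdots\bar A_{j_{k-1}}\bar y_{j_k}$. By (6), the sum of these means over all words converges absolutely. It equals
$$\sum_{k\ge1}(I-\eta Q_h)^{k-1}\eta\mu_h=\theta_h .$$
By (5), words longer than $\bar k$ contribute at most $Cn^{-2}$.

Let $\tau=1$. Any other omitted word has entries summing to some $i>J$. Each entry is at most $J$, so it has $q\ge2$ nonzero entries. There are $\binom{i-1}{q-1}$ possible sequences of nonzero entries. Fix one, and sum over the lengths of the $q+1$ runs of zeros. By (6), the total norm is at most $Cx^q4^{-i}$, where $x=Ch_0^2\le1$. These words therefore contribute at most
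$$C\sum_{i>J}4^{-i}\sum_{q\ge2}\binom{i-1}{q-1}x^q
=Cx\sum_{i>J}4^{-i}\{(1+x)^{i-1}-1\}
\le Cx^2J4^{-J}e^{Jx}.$$
Since $h_0^24^{-J}=h^2$ and $J\le C\ell$, the first claim follows.

For the second claim, the vanishing second moment of $\kappa$ gives $\|\bar A_j\|\le Ch_j^{\min(s,3)}$ for $j\ge1$. Thus $\sum_j4^{\tau j}\|\bar A_j\|\le\zeta$ when $\bar h$ is small.

Fix $j_1,\dots,j_{k-1}$. Since $\|\bar y_j\|_*\le C4^{-j}$, the last entries that violate (1) have total norm at most $C4^{-J+\tau(j_1+\dots+j_{k-1})}$. Summing over the other entries and over $k$ gives
$$C4^{-J}\sum_{k\ge1}\zeta^{k-1}\le C(h/h_0)^2. \qquad ∎$$

### A.4 Proof of Lemma 5.2

In every retained word, write each factor as its mean plus a centered factor. Collect all products with exactly $r$ centered factors, evaluate those factors at $W_1,\dots,W_r$ from left to right, and call the sum $G_r$. Then $\hat\theta^{(r)}$ is the average of $G_r$ over ordered $r$-tuples of distinct observations.

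The kernel $G_r$ has mean zero in each argument. Hence the $\hat\theta^{(r)}$ are uncorrelated. Symmetrizing a kernel cannot increase its $L_2$ norm, so for $|a|=1$,
$$\operatorname{Var}(a'\hat\theta^{(r)})\le\binom{n_1}r^{-1}E(a'G_r)^2. \tag{8}$$

Define $G_r^\circ$ by replacing each centered factor with $-\eta D_j(T)bb'$ or $\eta D_j(T)bY$, as appropriate. Centering $G_r^\circ$ in each argument gives back $G_r$. Centering is an orthogonal projection, so $E(a'G_r)^2\le E(a'G_r^\circ)^2$.

Write $G_r^\circ=\sum_{\mathbf l}G_{\mathbf l}$, grouping by the entries $\mathbf l=(l_1,\dots,l_r)$ at the $r$ random positions. By (1), only sequences with $\sum_il_i\le J$ occur. The term $G_{\mathbf l}$ contains the factor $\prod_iD_{l_i}(T_i)$, so at most $3^r$ of these terms are nonzero at any point. Therefore
$$E(a'G_r^\circ)^2\le3^r\sum_{\mathbf l}E(a'G_{\mathbf l})^2. \tag{9}$$

In this proof write $b_i=b(X_i)$. Up to sign, each summand of $a'G_{\mathbf l}$ has the form
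$$\eta^r\prod_{i=1}^rD_{l_i}(T_i)\cdot(a'B_0b_1)(b_1'B_1b_2)\cdots(b_{r-1}'B_{r-1}b_r)\,Z.$$
Each $B_i$ is a possibly empty product of the $\bar A_j$. The last factor is $Z=Y_r$ or $Z=b_r'v$, where $v$ is a product of the $\bar A_j$ followed by one $\bar y_j$. When $Z=Y_r$, read $\|v\|_*$ below as one.

Use $|Y_r|\le1$ and $E[D_l(T)^2|X]\le C/h_l$. Then integrate out $X_r,\dots,X_1$ in that order, using (3), $\|\Sigma\|\le L$ and $|b_i|^2\le Lp$. The summand has $L_2$ norm at most
$$\Big(C^rp^{r-1}\prod_ih_{l_i}^{-1}\Big)^{1/2}\,\|v\|_*\prod_{i=0}^{r-1}\|B_i\|. \tag{10}$$
By (6), the sum of $\|v\|_*\prod_i\|B_i\|$ over all possible products is at most $C^r$. The triangle inequality gives
$$E(a'G_{\mathbf l})^2\le C^rp^{r-1}h_0^{-r}\,2^{l_1+\dots+l_r}.$$

Finally,
$$\sum_{l_1+\dots+l_r\le J}2^{l_1+\dots+l_r}\le2^{J+1}\frac{(J+r)^{r-1}}{(r-1)!},\qquad \binom{n_1}r^{-1}\le r!\,(4/n)^r.$$
Insert these bounds in (8) and (9), and use $2^J/h_0=1/h$, $r\le2^r$ and $J+r\le C\ell$. ∎

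## Appendix B: Justification of Rates

This appendix proves the upper bounds in Theorem 6.2. The remaining assertions of that theorem follow from Theorem 6.1, applied along subsequences where necessary.

### B.1 The case $s\ge2$

Take $h=n^{-1/5}$.

If $s=2$ and $m\ge c_1\ell^{3/2}$, take $\tau=1$ and $h_0\in[\Lambda\ell^{-1/2},2\Lambda\ell^{-1/2}]$. Choose the constant $\Lambda$ so large that the ratio $C\ell/(mh_0)$ in Lemma 5.2 is at most $1/2$.

If $s>2$, use the second choice in Lemma 5.1 with $h_0\in[\bar h/2,\bar h]$. The same ratio is at most $1/2$ when $p\le cn/\ell$ and $c$ is small.

In both cases, Lemmas 5.1 and 5.2 and (7) give $|E\hat\theta-\theta|\le Ch^2$ and $\operatorname{sd}(\hat\theta)^2\le C/(nh)$. Lemma 4.1 and (4) then give $E(\hat\beta-\beta)^2\le Cn^{-4/5}$. ∎

### B.2 The case $s<2$

Put $\lambda=1-s/2$ and $\epsilon=\lambda^2/5$. The range $p\le n^{1-(2-s)^2/20}$ is $m\ge n^\epsilon$.

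In this subsection $K$ is the uniform density on $[-1,1]$, $h_0=n^{-\epsilon/2}$, and $Q_g=K_g*Q$ is a function of the treatment level. Let $\theta(u)=\Sigma^{-1}E[\gamma_0(u,X)b]$. The regression lies in the span, so $\mu(u)=Q(u)\theta(u)$. At points of $\mathcal T$ at least $g$ from its boundary, (2) gives
$$\|Q_g-Q\|\le Cg^s,\qquad \|K_g*\theta-\theta\|_*\le Cg^2,\qquad\|\theta\|_*\le C.$$
Define the nonincreasing functions
$$F(g)=\frac1{ng}\max\Big\{1,\frac1{mg^\lambda}\Big\},\qquad \Gamma(g)=\max\{1,pF(g)\}.$$

For $g\ge n^{-1/5}$, we will construct estimators $\hat\theta_g(u)$ with
$$\|E\hat\theta_g(u)-\theta(u)\|_*\le C\min(g,1)^2,\qquad \operatorname{sd}(\hat\theta_g(u))^2\le C\{F(g)+n^{\epsilon-1}\}. \tag{11}$$
This suffices. Take $g=\max\{n^{-1/5},(nm)^{-1/(5+\lambda)}\}$, so that $F(g)\le g^4$ and $n^{\epsilon-1}\le g^4$. By (4), $\hat M'\hat\theta_g(0)$ has root mean squared error $O(g^2)$. This is the stated rate, since $2/(5+\lambda)=4/(12-s)$.

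Let $\delta=\epsilon s/8$. Since $s/2=1-\lambda<1/(1+\lambda)$, we can choose $\nu$ with
$$s/2<\nu<\min\{s/2+\delta,\ 1/(1+\lambda)\}.$$

The construction has a bounded number of rounds, so constants may grow from one round to the next. Round $k$ supplies (11) for $g\ge\max(n^{-k\delta},n^{-1/5})$ and $|u|\le1/2-2kh_0$. For $g\ge1$ set $\hat\theta_g=0$, which completes round zero. Each later round uses two fresh folds of size proportional to $n$, taken from the $n_1$ main observations.

**Step 1: an inverse at the wide bandwidth.** Divide the first fold into $\bar k$ equal parts, discarding any remainder. Let $\hat A_i(u)$ be the mean of $I-\eta K_{h_0}(T-u)bb'$ over part $i$. Set
$$\hat B(u)=\eta\sum_{k=0}^{\bar k}\hat A_k(u)\cdots\hat A_1(u),$$
where the empty product is $I$.

We have $\|E\hat A_i\|\le1-L^{-4}+o(1)$ and $\ell/(mh_0)\to0$. Hence, for fixed $a$,
$$E|\hat A_ia|^2\le\{\|E\hat A_i\|^2+C\ell/(mh_0)\}|a|^2\le\zeta^2|a|^2.$$
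The $\hat A_i$ are symmetric and independent. With (5), this gives
$$\|E\hat B-Q_{h_0}^{-1}\|\le Cn^{-2},\qquad E|\hat B'a|^2\le C|a|^2. \tag{12}$$

For $V$ independent of $\hat A_i$, condition on $V$ and apply (3):
$$\operatorname{sd}(\hat A_iV)^2\le\|E\hat A_i\|^2\operatorname{sd}(V)^2+\frac{C\ell}{nh_0}\{\|EV\|_*^2+p\operatorname{sd}(V)^2\}
\le\zeta^2\operatorname{sd}(V)^2+Cn^{\epsilon-1}\|EV\|_*^2.$$
Also $\|E\hat A_iV\|_*\le\zeta\|EV\|_*$. After $k$ factors, the squared seminorm is at most $\zeta^{2k}\operatorname{sd}(V)^2+Ck\zeta^{2k-2}n^{\epsilon-1}\|EV\|_*^2$. Summing the square roots shows that, for $V$ independent of the first fold,
$$\operatorname{sd}(\hat BV)\le C\{\operatorname{sd}(V)+n^{(\epsilon-1)/2}\|EV\|_*\}. \tag{13}$$

**Step 2: the update.** Given $g<1$, set $g_0=\min(g,h_0)$ and $g_i=\min(2^ig_0,h_0)$. Stop at the first index $\bar\imath$ with $g_{\bar\imath}=h_0$. For $0\le i\le\bar\imath$, define
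$$c_i=g\,g_0^{\nu-s/2}g_i^{-\nu}.$$
Then $c_i/g\ge n^{-\delta}h_0^{-s/2}=n^\delta$. So $V_i=\hat\theta_{c_i}$ is available from the previous round.

The update imitates the identity
$$Q_{h_0}\theta=\mu-(Q-Q_{g_0})\theta-\sum_{i=1}^{\bar\imath}(Q_{g_{i-1}}-Q_{g_i})\theta. \tag{14}$$
Let $\mathbb E_2$ denote the mean over the second fold, and put $\hat Q_g(v)=\mathbb E_2[K_g(T-v)bb']$. Define
$$S(v)=\hat Q_{g_0}(v)V_0(v)-\sum_{i=1}^{\bar\imath}\{\hat Q_{g_{i-1}}(v)-\hat Q_{g_i}(v)\}V_i(v),$$
$$\hat\theta_g(u)=\mathbb E_2\big[K_{g_0}(T-u)\hat B(T)b\{Y-b'V_0(T)\}\big]+\int K_{g_0}(v-u)\hat B(v)S(v)\,dv. \tag{15}$$

**Step 3: bias.** By independence, the mean of (15) is the $K_{g_0}$-average of $E\hat B$ times the right side of (14), with the successive copies of $\theta$ replaced by $EV_0,\dots,EV_{\bar\imath}$. These replacements change that right side, in $\|\cdot\|_*$, by at most
$$C\sum_ig_i^sc_i^2=Cg^2\sum_i(g_0/g_i)^{2\nu-s}\le Cg^2.$$
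By (12), $E\hat\theta_g=K_{g_0}*\theta+O(g^2)$. This is the first part of (11).

**Step 4: variance.** By induction, and because $c_i\ge g$ and $pn^{\epsilon-1}\le1$,
$$\operatorname{sd}(V_i)^2\le C\{F(g)+n^{\epsilon-1}\},\qquad \|EV_i\|_*^2+p\operatorname{sd}(V_i)^2\le C\Gamma(c_i).$$
The means of the matrices that multiply the $V_i$ in $S$ have norms with a bounded sum. Thus $\|ES\|_*\le C$. Conditioning on $V_i$ in each term and using (3) gives
$$\operatorname{sd}(S(v))\le C\{F(g)+n^{\epsilon-1}\}^{1/2}+C\sum_{i=0}^{\bar\imath}\Big\{\frac{\Gamma(c_i)}{ng_i}\Big\}^{1/2}. \tag{16}$$
By (13) and Minkowski's inequality, the integral in (15) obeys the same bound.

For the first term of (15), condition on $\hat B$ and $V_0$. Its conditional mean is the $K_{g_0}$-average of $\hat B(\mu-QV_0)$, to which (13) applies. By (3) and (12), its expected conditional variance in a unit direction $a$ is at most
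$$\frac Cn\int K_{g_0}(v-u)^2\,E\big[(a'\hat B(v)b)^2\{1+(b'V_0(v))^2\}\big]\,dv\le\frac{C\Gamma(c_0)}{ng_0}.$$
So $\operatorname{sd}(\hat\theta_g(u))$ also obeys (16), and it remains to bound the sum there.

If $g>h_0$, then $\bar\imath=0$ and $c_0\ge1/m$. Hence $\Gamma(c_0)=1$, and the sum is at most $n^{(\epsilon-1)/2}$.

If $g\le h_0$, then $c_i=g^\lambda(g/g_i)^\nu$, so
$$\Gamma(c_i)\le\Gamma(g^\lambda)\,(g_i/g)^{\nu(1+\lambda)}.$$
Since $\nu(1+\lambda)<1$, the sum is at most $C\{\Gamma(g^\lambda)/(ng)\}^{1/2}$. Finally, $mg^{\lambda^2}\ge n^{\epsilon-\lambda^2/5}=1$, which gives $\Gamma(g^\lambda)/(ng)=F(g)$. This proves (11). ∎

## Appendix C: Normality Proof

### C.1 Proof of Theorem 5.3

The choice of $h_0$ gives $h_0^2\ell\to0$ and $\ell/(mh_0)\to0$. Call a term negligible if its second moment is $o(1/(nh))$, uniformly. By Lemmas 4.1, 5.1 and 5.2 and by (4),
$$\hat\beta-\beta=M'(\theta_h-\theta)+M'\hat\theta^{(1)}+\text{a negligible term}.$$
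By (7),
$$M'(\theta_h-\theta)=\rho_h'(\mu_h-Q_h\theta)=E\varphi_h+O(h^4).$$

Recall that $\hat\theta^{(1)}$ is the sample mean of $G_1$. Let $G_1^\infty$ be the corresponding sum over all words, retained or not. Sum the geometric series on each side of the random factor. Words whose random factor comes last give $Q_h^{-1}K_h(T)bY$, and the others give $-Q_h^{-1}K_h(T)bb'\theta_h$. Their sum already has mean zero, so
$$G_1^\infty(W)=Q_h^{-1}K_h(T)\,b\,(Y-b'\theta_h).$$

An omitted word is either longer than $\bar k$ or has at least two nonzero entries. In the second case, at least one nonzero entry sits at a nonrandom position. By (5), (6) and (10),
$$\|M'(G_1-G_1^\infty)\|\le C(h_0^2+n^{-2})\sum_{l=0}^Jh_l^{-1/2}=o(h^{-1/2}).$$
By (3) and (7), $M'G_1^\infty-(\varphi_h-E\varphi_h)$ has second moment $O(h^3)$. Both differences have mean zero, so their sample means are negligible.

Thus $\hat\beta-\beta$ is the mean of $\varphi_h$ over the $n_1$ main observations, plus a negligible term. That mean differs from the full-sample mean by a centered variable with variance $(1/n_1-1/n)\operatorname{Var}(\varphi_h)$. This is negligible, because $\operatorname{Var}(\varphi_h)\le C/h$ and $n_1/n\to1$. ∎

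### C.2 Proof of Corollary 5.4

By (7), $B_n=O(1)$. By Lemma 4.1, $b'\rho\in[1/L,L]$ and $|b'\theta|\le1$. Hence $|\varphi_h|\le C/h$, and
$$C/h\ge\operatorname{Var}(\varphi_h)\ge E\big[K_h(T)^2(b'\rho)^2\operatorname{Var}(Y|T,X)\big]\ge c/h.$$
The standardized summands are bounded by $C(nh)^{-1/2}\to0$. The Lindeberg central limit theorem and Theorem 5.3 complete the proof. ∎

### C.3 Computation

Work under the conditions of Theorem 5.3. Randomly draw $\bar k$ disjoint folds of size $\lfloor n_1/\bar k\rfloor$ from the main sample. In each word, replace the factor at position $i$ by its mean over fold $i$. Call the resulting sum $\tilde\theta$. Its expectation given the data is $\hat\theta$. A recursion over the position and the unused part of the budget $J$ computes it with $O(\bar kJ^2)$ matrix-vector products.

A fold mean $\tilde A_j$ of $A_j$ satisfies
$$E|\tilde A_jv|^2\le\{\|\bar A_j\|^2+C\ell/(mh_j)\}\,|v|^2.$$
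The square roots of these multipliers, weighted by $2^{-j}$, sum to at most $\zeta+o(1)$. The corresponding sum for the $y_j$ is bounded. Retained words satisfy $1\le2^J\prod_i2^{-j_i}$, so $(E|\tilde\theta|^2)^{1/2}\le C2^J\le C/h$.

Averaging over $n^2$ independent draws of the folds therefore approximates $\hat\theta$ with mean squared error $O((nh)^{-2})$. Since $\hat M$ is independent of this error and $E|\hat M|^2\le C$, Theorem 5.3 holds for the averaged estimator too.

## Appendix D: Lower Bound Proofs

### D.1 Reduction to testing

Let $X$ be uniform on $\{1,\dots,p\}$, with the indicator dictionary. Assumptions 3 and 4 then hold automatically. Let $T\in\mathcal T$ and $Y\in\{-1,1\}$. Relative to the uniform law $P_0$ on $\mathcal T\times\{-1,1\}$, a stratum with functions $(f,\gamma)$ has density $f(u)\{1+y\gamma(u)\}$.

Given a random pair $(f,\gamma)$ satisfying Assumption 2, define two priors. Each draws independent copies of the pair for the $p$ strata. The first uses $(f,\gamma)$ and the second uses $(f,-\gamma)$. Let $P_+$ and $P_-$ be the resulting laws of the sample, and put $d=|E\gamma(0)|$. Suppose that
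$$\operatorname{TV}(P_+,P_-)\le1/2,\qquad \operatorname{Var}\{\gamma(0)\}/p=o(d^2). \tag{17}$$

By Chebyshev's inequality, $\beta$ is within $d/2$ of its prior mean with probability $1-o(1)$. The two prior means are $d$ and $-d$, in some order. The sign of any estimator defines a test whose two error probabilities sum to at least $1/2$. So under one prior, $|\tilde\beta-\beta|\ge d/2$ with probability at least $1/4-o(1)$. Hence (17) implies $R_n\ge cd$.

Given the stratum labels, the strata are independent under $P_\pm$. A stratum with $N$ observations has density
$$\mathcal L_\pm^N=E_{f,\gamma}\prod_{i=1}^N\{f(T_i)\pm Y_i\,(f\gamma)(T_i)\}.$$
Write $H^2$ for the integral of the squared difference of root densities. It is subadditive over products, so
$$\operatorname{TV}(P_+,P_-)^2\le H^2(P_+,P_-)\le p\,E_NH^2(\mathcal L_+^N,\mathcal L_-^N),\qquad N\sim\operatorname{Bin}(n,1/p). \tag{18}$$

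Fix a smooth function $w$ supported in $[-1,1]$, with $w=1$ on $[-1/2,1/2]$ and $\int w=0$. The baseline bound $cn^{-2/5}$ follows from the nonrandom pair $f=1$, $\gamma=ch^2w(\cdot/h)$, with $h=n^{-1/5}$. Indeed, $d=ch^2$ and $H^2(P_+,P_-)\le Cc^2nh^5$, which is small when $c$ is small.

### D.2 A bound on the distance

Let $\psi_j,\phi_j$ be finitely many functions supported in $[-g,g]\subset\mathcal T$, with $\int\psi_j=0$. With independent uniform signs $\sigma_j$, set
$$f=1+\sum_j\sigma_j\psi_j,\qquad \gamma=\sum_j\sigma_j\phi_j-\Delta,\qquad \Delta=\sum_j\psi_j\phi_j. \tag{19}$$
Then $d=|\Delta(0)|$. Define
$$\Psi=\sum_j|\psi_j|,\quad \Phi=\sum_j|\phi_j|,\quad \omega=\sup(\Psi+\Phi),\quad \mathsf a=\int\Psi^2,\quad \mathsf b=\int\Phi^2.$$
We write $(\psi\otimes\phi)(u,v)=\psi(u)\phi(v)$.

**Lemma D.1.** *If $\omega\le\ell^{-3}$ and $mg\le\ell^{3/2}$, then*
$$H^2(P_+,P_-)\le Cnm\Big\{\Big\|\sum_j\psi_j\otimes\phi_j\Big\|^2+\omega\,\mathsf a\mathsf b\Big\}+o(1).$$

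*Proof.* Multiplying out (19) gives $f\gamma=z_1+z_2$, where
$$z_1=\sum_j\sigma_j(\phi_j-\Delta\psi_j),\qquad z_2=\sum_{j\ne k}\sigma_j\sigma_k\psi_j\phi_k.$$
Thus $E[f\gamma]=0$, $|z_1|\le2\Phi$, $|z_2|\le\Psi\Phi$ and $|f\gamma|\le3\Phi$. Also $m(\mathsf a+\mathsf b)\le2mg\omega^2\le\omega$.

Under either prior, the number of observations from a given stratum that fall in $[-g,g]$ is $\operatorname{Bin}(n,2g/p)$. It exceeds $\ell^2$ with probability at most $(2emg/\ell^2)^{\ell^2}=o(1/n)$. When it does not, $\mathcal L_\pm^N\ge(1-3\omega)^{\ell^2}\ge1/2$. Therefore
$$E_NH^2(\mathcal L_+^N,\mathcal L_-^N)\le E_N\int(\mathcal L_+^N-\mathcal L_-^N)^2\,dP_0^N+o(1/n).$$

Take an independent copy $(\tilde f,\tilde\gamma)$, and let
$$A=\int(f-1)(\tilde f-1),\qquad B=\int f\gamma\,\tilde f\tilde\gamma.$$
Then $|A|\le\mathsf a$ and $|B|\le9\mathsf b$. The integral above equals $2E[(1+A+B)^N-(1+A-B)^N]$. The $r$-th factorial moment of $N$ is at most $m^r$, so its average over $N$ is at most
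$$4\sum_{i\ge0}\ \sum_{k\text{ odd}}\frac{m^{i+k}}{i!\,k!}\,\big|E[A^iB^k]\big|.$$
There are four kinds of terms.

1. For $(i,k)=(0,1)$, we have $EB=\|E[f\gamma]\|^2=0$.

2. For $(i,k)=(1,1)$,
$$E[AB]=\Big\|\sum_j\psi_j\otimes(\phi_j-\Delta\psi_j)\Big\|^2\le2\Big\|\sum_j\psi_j\otimes\phi_j\Big\|^2+2\omega^4\mathsf a\mathsf b.$$

3. The terms with $i\ge1$ and $i+k\ge3$ total at most $Cm^2\mathsf a\mathsf b\cdot m(\mathsf a+\mathsf b)\le Cm^2\omega\,\mathsf a\mathsf b$.

4. For $i=0$ and odd $k\ge3$, symmetry of the signs gives $Ez_1^{\otimes k}=0$. Telescoping the tensor product and using $\|z_2\|^2\le\omega^2\mathsf a$,
$$EB^k=\big\|E[(z_1+z_2)^{\otimes k}-z_1^{\otimes k}]\big\|^2\le k^2\omega^2\mathsf a\,(9\mathsf b)^{k-1}.$$
These terms also total at most $Cm^2\omega\,\mathsf a\mathsf b$.

Now apply (18), with $pm^2=nm$. ∎

### D.3 Proof of Theorem 6.1

**Part 1.** Here $1\le m\le\ell^{3/2}$. Let $J$ now be the smallest integer with $2^{5J}\ge nm\ell$, so that $J\asymp\ell$. Fix $\chi\in(0,1)$. Choose $\varepsilon>0$ so small that $5\varepsilon\le2\chi_*$, where $\chi_*=\min(\chi,1-\chi-\varepsilon)$. For the integers $j\in[\chi J,(\chi+\varepsilon)J]$, use (19) with
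$$\psi_j(u)=c\,4^{-j}w(2^ju),\qquad \phi_j(u)=c\,4^{-(J-j)}w(2^{J-j}u).$$

We first check Assumption 2. The function $w''(2^ju)$ vanishes unless $2^{-j-1}<|u|<2^{-j}$, and these sets are disjoint. So $\sum\sigma_j\psi_j$ and $\sum\sigma_j\phi_j$ have second derivatives bounded by $Cc$, however many terms they contain. Their values and first derivatives are bounded by geometric series. The $C^2$ norm of $\Delta$ is at most
$$Cc^2\sum_j4^{-\min(j,J-j)}\le Cc^2.$$
Assumption 2 therefore holds when $c$ is small.

We may take $g=2^{-\chi_*J}$, and $\omega\le C4^{-\chi_*J}$. Both are polynomially small in $n$, so Lemma D.1 applies. By the triangle inequality,
$$\mathsf a\le Cc^22^{-5\chi J},\qquad \mathsf b\le Cc^22^{-5(1-\chi-\varepsilon)J}.$$
Hence $\omega\,\mathsf a\mathsf b\le Cc^42^{-5J}$. Bounding each inner product using the smaller of the two supports gives
$$|\langle\psi_j,\psi_k\rangle\langle\phi_j,\phi_k\rangle|\le Cc^4\,4^{-2J}\,2^{-\max(j,k)}\,2^{-J+\min(j,k)}=Cc^42^{-5J}2^{-|j-k|}.$$
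Thus $\|\sum_j\psi_j\otimes\phi_j\|^2\le Cc^4J2^{-5J}$, and
$$H^2(P_+,P_-)\le Cc^4\,nmJ2^{-5J}+o(1)\le Cc^4+o(1).$$
For small $c$, this gives the first condition in (17).

Every index $j$ contributes $c^24^{-J}$ to $\Delta(0)$, so
$$d\asymp J4^{-J}\asymp\ell\,(nm\ell)^{-2/5}=n^{-2/5}(\ell^{3/2}/m)^{2/5}.$$
The second condition in (17) holds because $1/p\le\ell^{3/2}/n=o(d^2)$.

**Part 2.** With $\lambda=1-s/2$, the range is $1\le m\le n^{\lambda/5}$. Put $h=(nm)^{-1/(5+\lambda)}$ and $g=h^\lambda$. Then $h\ge n^{-1/5}$ and $mg\le1$. Use (19) with the single pair
$$\psi(u)=ch^sw(u/h),\qquad \phi(u)=cg^2w(u/g).$$
Since $h^sg^2=h^2$, we have $\Delta(u)=c^2h^2w(u/h)w(u/g)$. Assumption 2 holds for small $c$, and $\omega$ is polynomially small. Moreover,
$$\|\psi\otimes\phi\|^2=\mathsf a\mathsf b\le Cc^4h^{2s+1}g^5=Cc^4h^{5+\lambda}=Cc^4/(nm).$$
Lemma D.1 gives the first condition in (17). Here $d=c^2h^2=c^2(p/n^2)^{4/(12-s)}$, and
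$$\frac{\operatorname{Var}\{\gamma(0)\}}{pd^2}=\frac1{c^2ph^{2s}}\le c^{-2}n^{-(8-3s)/10}\to0.$$

**Part 3.** Let $Z$ be uniform on $[0,2\pi]$. For an integer $k\ge1$, take
$$f(u)=1+c\,w(4u)\cos Z,\qquad \gamma(u)=\frac{\cos(kZ)}{2f(u)}.$$
Assumption 2 holds for a small $c$ that depends on $s$ but not on $k$.

The difference $\mathcal L_+^N-\mathcal L_-^N$ is a linear combination of moments $E[\cos^a(kZ)\cos^i Z]$, with $a$ odd and $i\le N-1$. The first factor contains only frequencies that are odd multiples of $k$. The second contains only frequencies of absolute value at most $i$. So $\mathcal L_+^N=\mathcal L_-^N$ whenever $N\le k$, and
$$\operatorname{TV}(P_+,P_-)\le p\Pr(N>k)\le n\,(em/k)^k.$$

The Fourier series of the Poisson kernel gives
$$d=\frac{q^k}{2\sqrt{1-c^2}},\qquad q=\frac{1-\sqrt{1-c^2}}c\in(0,1).$$
Choose $k=\lfloor\ell/\{5\log(1/q)\}\rfloor$, so that $d\ge n^{-1/5}/2$. If $m\le\ell/C$ with $C$ large, the total variation distance tends to zero. Also $1/p=o(d^2)$. Thus (17) holds. ∎

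### D.4 Proof of Corollary 6.3

Take $p\asymp n/\ell$ to be a power of two. Replace the stratum indicators by the $p$ Walsh functions. These take values $\pm1$, are orthonormal, include the constant function, and have the same span. The eigenvalues of $Q(0)$ lie in $[1/L,L]$, which implies Klosin's eigenvalue conditions, including the restricted one.

Use the construction in Part 1, with $\chi=1/2$ in the dense regime and $\chi=2\xi/(1+2\xi)$ in the sparse regime. In both cases $d^*=2(1-\chi)/5$. Uniformly over the family,
$$\sup|\alpha_0-1|\le C4^{-\chi J}=o(\epsilon_n^\chi),\qquad \sup|\gamma_0|\le C4^{-(1-\chi-\varepsilon)J}\le Cn^{-d^*+2\varepsilon/5}.$$

By the first bound, the constant function alone gives the approximation required in either regime. By the second, $\hat\gamma=0$ has error $O(n^{-d_\gamma})$ once $\varepsilon$ is small enough. Yet by D.1 and Part 1, every estimator errs by at least $cn^{-2/5}\ell^{1/5}$ with probability at least $1/4-o(1)$ at some member of the family. ∎
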